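# Last-Iterate $k$-SVRG: Polynomial Memory Replaces Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$-SVRG method interpolates between SVRG and SAGA by keeping $\tilde O(k)$ snapshot points. Its analysis takes each snapshot to be a weighted average over an inner loop, and yields the same rate for every $k$. We study the variant with independently sampled refresh sets when the snapshot is simply the last iterate. For sums of $n$ convex $L$-smooth functions, its stability turns out to depend on the memory.

If $k\ge\sqrt n$, a step size $c/L$ gives the complexity $O((n+\kappa)\log\frac1\epsilon)$ on strongly convex problems with condition number $\kappa$. If $2\le k\le n^{1/2000}$, no constant multiple of $1/L$ is safe. For each such step size and all large $n$, there is a high-dimensional problem with $\kappa=O(n^2)$ on which, with high probability, the suboptimality grows exponentially along a sequence of snapshots for $4n$ epochs. Thus the memory needed to dispense with averaging is polynomial in $n$. The exact exponent remains open.

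## 1 Introduction

We consider the finite-sum problem

$$x^\star\in\arg\min_{x\in\mathbb R^d} f(x),\qquad f(x):=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$

where every $f_i$ is convex and $L$-smooth. When $f$ is $\mu$-strongly convex we write $\kappa=L/\mu$.

SVRG (Johnson and Zhang, 2013) stores one snapshot point and stalls for a full pass whenever it replaces it. SAGA (Defazio et al., 2014) does not stall, but stores $n$ vectors. Raj and Stich (2018) connected the two with $k$-SVRG, which stores $\tilde O(k)$ points and stalls for $O(n/k)$ gradient computations at a time. Their aim was to make good use of the available memory. In their strongly convex bounds, however, $k$ affects only the length of the stalls.

We ask whether memory can also decide if the method converges at all. It can, once the averaging in the definition of the snapshots is removed.

| method | snapshot | stored vectors | longest stall | guarantee |
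|---|---|---|---|---|
| SAGA | current iterate | $n$ | $O(1)$ | $O((n+\kappa)\log\frac1\epsilon)$ |
| $k$-SVRG, any $k$ | weighted average | $\tilde O(k)$ | $O(n/k)$ | $O((n+\kappa)\log\frac1\epsilon)$ |
| Theorem 1, $k\ge\sqrt n$ | last iterate | $\tilde O(k)$ | $O(n/k)$ | $O((n+\kappa)\log\frac1\epsilon)$ |
| Theorem 2, $2\le k\le n^{1/2000}$ | last iterate | $\tilde O(k)$ | $O(n/k)$ | can blow up at any fixed $\eta L$, for large $n$ |

*Table 1: Snapshot rules on strongly convex problems. The step size is $\eta$.*

### 1.1 Three Ways to Choose a Snapshot

**Averaging** over the inner loop suits the standard analysis, which controls the sum of the suboptimalities of all iterates. The weights used in $k$-SVRG depend on $\mu$.

**Random timing**, as in SAGA and loopless SVRG (Hofmann et al., 2015; Kovalev et al., 2020), has the same effect in expectation, because every iterate is equally likely to become a snapshot.

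**The last iterate** of a loop of fixed length is the common choice in implementations (Babanezhad et al., 2015; Sebbouh et al., 2019). It requires control of the iterates at a sparse, deterministic set of times. A bound on the time average does not provide this.

### 1.2 Contributions

Both results concern $k$-SVRG-V2 with last-iterate snapshots and convex components.

- **Large memory gives stability.** Every step size $\eta\le c/(L\log^2(e+n/k^2))$ is safe. For $k\ge\sqrt n$ this gives the rates of SAGA on convex and strongly convex problems, without knowledge of $\mu$.
- **Small polynomial memory does not.** For $2\le k\le n^{1/2000}$ and any fixed value of $\eta L$, the method can blow up when $n$ is large. This happens with high probability and from the standard initialization.

**Outline.** Section 2 explains the two regimes informally, and Section 3 specifies the algorithm. The theorems are in Section 4, with proofs in Appendices B and C.

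### 1.3 Related Work

Sebbouh et al. (2019) analyze the averaged method with $k=1$ under arbitrary sampling. Tan et al. (2016) prove linear convergence of last-iterate SVRG with a step size of order $1/(\kappa L)$ and loops of length of order $\kappa^2$.

For SGD, Shamir and Zhang (2013) bound the last iterate with a logarithmic loss. Such losses are necessary on non-smooth problems (Harvey et al., 2019; Kornowski and Shamir, 2026). For smooth convex components, upper bounds with logarithmic losses are due to Attia et al. (2025), Garrigos et al. (2025), and Schliserman and Koren (2026). Applied to one inner loop at a time, these bounds lose logarithms of the loop length. Theorem 1 avoids this loss for $k\ge\sqrt n$ by analyzing many loops together.

Our upper bound uses the non-expansiveness of coupled stochastic gradient steps (Hardt et al., 2016; Dieuleveut et al., 2020). It passes from summability to exponential decay in the manner of Datko (1970). Our lower bound builds a convex function from prescribed values and gradients, as in convex interpolation (Taylor et al., 2017). The logarithmic rise of the objective before a fixed time is inspired by Harvey et al. (2019).

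## 2 Why Memory Matters

The noise in the gradient estimator is determined by the component gradients at the snapshots. The method is stable if these are not much larger than at a typical iterate. It can fail if the trajectory produces a narrow spike exactly when a snapshot is taken.

To do so, the trajectory must know when the refreshes occur. An inner loop has $\ell=n/k$ steps, and a refresh affects a fraction $1/k$ of the components. So about $n/k^2$ samples of the next loop see the new snapshot. When this number is bounded, several consecutive loops behave like one time-homogeneous Markov chain, and we show that spikes cannot align with the refreshes. When it is very large, we show that the iterates can read the newest snapshot and use it to time the next spike.

### 2.1 Notation

We assume $n=k\ell$ with integers $k,\ell\ge1$. Steps are numbered consecutively across loops, and an epoch is $n$ steps. We write $f^\delta=f-f(x^\star)$. For an array $\alpha=(\alpha_i)_{i\le n}$ of vectors, let $|\alpha|^2=\frac1n\sum_i\|\alpha_i\|^2$ and $\bar\alpha=\frac1n\sum_i\alpha_i$. The array of component gradients is $\mathbf g(x)=(\nabla f_i(x))_{i\le n}$. The letter $C$ denotes absolute constants.

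## 3 The Algorithm

> **Algorithm 1: Last-iterate $k$-SVRG**
>
> 1. Set $\theta_i\gets x_0$ for all $i$. Throughout, $\alpha_i=\nabla f_i(\theta_i)$.
> 2. For $m=0,1,2,\dots$:
>    - For $t=m\ell,\dots,(m+1)\ell-1$, draw $i_t\in[n]$ uniformly and set $x_{t+1}=x_t-\eta(\nabla f_{i_t}(x_t)-\alpha_{i_t}+\bar\alpha)$.
>    - Draw a uniform subset $\Phi^m\subseteq[n]$ of size $\ell$.
>    - Set $\theta_i\gets x_{(m+1)\ell}$ for $i\in\Phi^m$, and update $\bar\alpha$.

All draws are independent. This is $k$-SVRG-V2 of Raj and Stich (2018), with the weighted average replaced by the last iterate.

**Memory Requirement.** Only $\bar\alpha$, the distinct snapshots and one pointer per index are stored. With high probability there are $O(k\log n)$ distinct snapshots at a given time. After initialization, each loop costs at most $4\ell$ gradient computations.

## 4 Theoretical Analysis

### 4.1 Large Memory

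Subtracting from each $f_i$ its linearization at $x^\star$ does not change the iterates. In this subsection and Appendix B we therefore assume $\mathbf g(x^\star)=0$ and $f=f^\delta$.

**Lyapunov Function.** Let $\alpha(t)$ be the table used in step $t$, and put

$$F_t=\mathbb Ef^\delta(x_t),\qquad H_t=\mathbb E|\alpha(t)|^2,\qquad \mathcal L_t=\mathbb E\|x_t-x^\star\|^2+\eta nF_t+\eta^2nH_t .$$

For $\eta\le1/(4L)$, the initialization gives $\mathcal L_0\le\|x_0-x^\star\|^2+2\eta nf^\delta(x_0)$.

**Convergence Results.**

**Theorem 1.** *There is an absolute constant $c>0$ such that the following holds. Let each $f_i$ be convex and $L$-smooth, let $f$ have a minimizer, and run Algorithm 1 with*

$$\eta\le\frac{c}{L\log^2(e+n/k^2)} .$$

*Then $\sum_{t\ge0}F_t\le8\mathcal L_0/\eta$. If $f$ is also $\mu$-strongly convex, then for all $t$,*

$$\mathbb E\|x_t-x^\star\|^2\le60\,e^{-t/(2T)}\mathcal L_0,\qquad T=\Big\lceil16\Big(n+\frac1{\eta\mu}\Big)\Big\rceil .$$

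*Proof Sketch.* Let $V_t=(\mathbb E|\mathbf g(x_t)|^2)^{1/2}$. We freeze the table for several loops and couple the resulting Markov chain with a time-shifted copy of itself. This bounds the increments of $V_t$ at every dyadic scale. Summing over the scales compares $V_t$ at the refresh times with its time average, which the standard analysis controls. ∎

**Remark 1 (Complexity).** For $k\ge\sqrt n$, the largest permitted step size is of order $1/L$. Reaching $\mathbb E\|x_t-x^\star\|^2\le\epsilon\mathcal L_0$ then takes $O((n+\kappa)\log\frac1\epsilon)$ gradient computations. Without strong convexity, the first bound gives the rate $O(1/t)$ for the averaged output.

The proof rests on the following one-step estimates.

**Lemma 1.** *Let $\eta\le1/(4L)$. Let $x^+$ and $y^+$ result from one step at $x$ and $y$, with tables $\alpha$ and $\alpha'$ and the same uniform index. For every fixed point $u$,*

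$$\mathbb E\|x^+-u\|^2\le\|x-u\|^2-\eta f^\delta(x)+2\eta f^\delta(u)+2\eta^2|\alpha|^2,\tag{2}$$

$$\mathbb E\|x^+-y^+\|^2\le\|x-y\|^2-\frac\eta L|\mathbf g(x)-\mathbf g(y)|^2+2\eta^2|\alpha-\alpha'|^2.\tag{3}$$

### 4.2 Small Memory

**Theorem 2.** *For all $\eta,L>0$ there are $n_0$ and $c'>0$, depending only on $\eta L$, such that the following holds. Let $n=k\ell\ge n_0$ and $2\le k\le n^{1/2000}$. There exist a dimension $d$, functions $f_1,\dots,f_n$ on $\mathbb R^d$ that are $L$-smooth and $\frac1{\eta n^2}$-strongly convex, and a point $x_0\ne x^\star$ for which Algorithm 1 satisfies, with probability at least $1-1/n$,*

$$f^\delta(x_{4gn+2\ell})\ge c'\,4^g f^\delta(x_0)\qquad\text{for all }g=0,1,\dots,n .$$

*Proof Sketch.* The problem is a chain of blocks, each twice the scale of the one before. A block is driven by the noise that earlier blocks left in the table. Four mechanisms are involved.

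1. Each sample excites its own coordinate, which then decays. While it decays, attached coordinates traverse a small loop. The areas of these loops let a convex function exert a bounded rotational force on the other variables.
2. This force moves a logarithmic profile along a delay line. When the profile reaches the end, the objective has a spike of any prescribed constant height.
3. The delay line must be started at the right moment. For this, recent samples carry small clocks, whose readings are stored in a snapshot. Comparing the clocks with the stored readings reveals the time since that snapshot.
4. At the top of the spike a switch turns on large component gradients. The next snapshot stores them, and they drive later blocks.

We prescribe this motion, show that it is consistent with a convex function up to small errors, and prove that the algorithm follows it. ∎

**Remark 2 (Relation to averaging).** If $\eta L\le1/7$, the averaged method converges linearly on the same instances with the same step size, by Theorem 1 of Raj and Stich (2018). The failure is therefore caused by the snapshot rule.

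**Remark 3 (Scope).** Theorem 2 is a worst-case statement, and both $n_0$ and $d$ are very large. We have not optimized the exponent $1/2000$. The construction needs old snapshots to survive a refresh, so it does not cover $k=1$.

## 5 Conclusion

With last-iterate snapshots, the memory of $k$-SVRG determines whether a step size of order $1/L$ is safe. It is safe for $k\ge\sqrt n$, and it is not for $2\le k\le n^{1/2000}$. We have not closed the gap between the two exponents. The count of $n/k^2$ informative samples per loop suggests that $1/2$ is the correct one, but we have no matching construction.

# Appendix

## A Standard Tools

**Smoothness.** A convex $L$-smooth function $\phi$ satisfies $\|\nabla\phi(x)-\nabla\phi(y)\|^2\le L\langle\nabla\phi(x)-\nabla\phi(y),x-y\rangle$ (cocoercivity) and $\|\nabla\phi(x)\|^2\le2L(\phi(x)-\inf\phi)$.

**Smoothing.** Let $\hat G$ be convex and $\Lambda$-Lipschitz on a Hilbert space. Its Moreau envelope $G(x)=\min_{x'}\{\hat G(x')+\frac{L'}2\|x-x'\|^2\}$ is convex, $L'$-smooth and $\Lambda$-Lipschitz, and $\hat G-\frac{\Lambda^2}{2L'}\le G\le\hat G$.

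**Rearrangement** (Lorentz, 1953). If $\partial_1\partial_2\phi\le0$, then $\sum_i\phi(z_i,z_i')$ does not increase when $z$ and $z'$ are both sorted in decreasing order.

**Concentration** (Pinelis, 1994). Consider Hilbert-valued martingale differences of norm at most $a$, whose conditional second moments sum to at most $b^2$. With probability $1-e^{-\log^2n}$, all their partial sums have norm $O(a\log^2n+b\log n)$. With the same probability, the intersection of a fixed subset of $[n]$ with a uniform subset of given size has cardinality within $O(\sqrt n\log n)$ of its mean (Hoeffding, 1963).

## B Proofs for Large Memory

**Proof of Lemma 1.** The update direction has mean $\nabla f(x)$ and second moment at most $2|\mathbf g(x)|^2+2|\alpha|^2\le4Lf^\delta(x)+2|\alpha|^2$. Expanding the square and using convexity gives (2).

The difference of the two directions has mean $\nabla f(x)-\nabla f(y)$ and second moment at most $2|\mathbf g(x)-\mathbf g(y)|^2+2|\alpha-\alpha'|^2$. Cocoercivity of each $f_i$ gives (3). ∎

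To restart the argument later, we allow a random initial point and table, and a first loop of any length in $[\ell/2,\ell]$. Let $t_1<t_2<\dots$ be the refresh times.

We also *truncate* the run: from some fixed refresh on, refreshed table entries are set to zero. All series below are then finite. The bounds will not depend on the truncation point, so they pass to the original run.

Define

$$W=\sum_{m\ge1}V_{t_m}^2,\qquad\Sigma=kH_0+W,\qquad\mathcal E=\Sigma+\frac{\mathcal L_0}{\eta^2\ell}.$$

The refresh sets are independent of the past, so $H_{t_m}\le(1-\frac1k)H_{t_m-1}+\frac1kV_{t_m}^2$. Hence the values of $H$ in the successive loops sum to at most $\Sigma$. Together with (2) for $u=x^\star$ and the definition of $\mathcal L_0$, this gives

$$\sum_tH_t\le\ell\Sigma,\qquad\sum_tF_t\le2\eta\ell\mathcal E,\qquad\sum_tV_t^2\le4\eta L\ell\mathcal E,\qquad F_0+\eta H_0\le\frac{\eta\mathcal E}k.\tag{4}$$

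For $\ell\ge4$, let $P\in(\ell/8,\ell/4]$ be a power of two. Put $I_m=\{t_m-P+1,\dots,t_m\}$ and

$$D_h=\sum_m\ \sum_{t:\ t,\,t+h\in I_m}(V_{t+h}-V_t)^2 .$$

**Lemma 2.** *If $\eta\le1/(4L)$ and $1\le h\le P/2$, then $D_h\le C\eta Lh\min\{1,\sqrt{\ell/(kh)}\}\,\mathcal E$.*

*Proof.* Fix a time $u$. Let $(y_j)$ start at $x_u$, use the indices $i_u,i_{u+1},\dots$, and keep the table $\alpha(u)$ forever. Put $\tilde V_j=(\mathbb E|\mathbf g(y_j)|^2)^{1/2}$. Define $(y_j')$ in the same way, with the indices $i_{u+h},i_{u+h+1},\dots$.

Then $y_j'$ has the law of $y_j$, and the steps from $y_{j+h}$ and $y'_j$ use the same index and table. Apply the reverse triangle inequality, then (3), and then (2) with reference point $y_0$:

$$\sum_{j\ge0}(\tilde V_{j+h}-\tilde V_j)^2\le\sum_{j\ge0}\mathbb E|\mathbf g(y_{j+h})-\mathbf g(y'_j)|^2\le\frac L\eta\mathbb E\|y_h-y_0\|^2\le2Lh(F_u+\eta H_u).\tag{5}$$

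*Within one loop.* If $t_m-2P<u\le t_m-P$, then $y_j=x_{u+j}$ up to time $t_m$. Average (5) over these $u$ and sum over $m$. By (4), $D_h\le C\eta Lh\mathcal E$. This proves the claim for $h\le\ell/k$.

*Across loops.* Let $1\le M\le k$ be an integer and $D=M\ell$. At most $2M$ refreshes occur in $(u,u+2D]$. Each contains a given index with probability $1/k$, independently of the past. So for $j<2D$,

$$\mathbb E|\alpha(u+j)-\alpha(u)|^2\le B_u:=\frac{4M}kH_u+\frac2k\sum_{m:\ u<t_m\le u+2D}V_{t_m}^2 .$$

Applying (3) to $x_{u+j}$ and $y_j$ gives $\sum_{j<2D}(V_{u+j}-\tilde V_j)^2\le4\eta LDB_u$. Combining this with (5),

$$\sum_{j<D}(V_{u+j+h}-V_{u+j})^2\le6Lh(F_u+\eta H_u)+24\eta LDB_u.\tag{6}$$

The times $t<D$ are covered by $u=0$. Every later time is covered by $D$ values of $u$. Moreover, $B_0\le4\Sigma/k$ and $\sum_uB_u\le8D\Sigma/k$. Add (6) for $u=0$ to $1/D$ times its sum over all $u$, and use (4):

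$$D_h\le\sum_t(V_{t+h}-V_t)^2\le\eta L\mathcal E\Big(\frac{24h}M+\frac{288M\ell}k\Big).$$

For $h>\ell/k$, take $M=\lceil\sqrt{kh/\ell}\rceil$. ∎

**Proof of Theorem 1.** Let $A_{m,h}$ be the average of $V$ over the last $h$ points of $I_m$, so that $A_{m,1}=V_{t_m}$. By Cauchy–Schwarz, $\sum_m(A_{m,h}-A_{m,2h})^2\le D_h/(4h)$. Telescoping over $h=1,2,4,\dots,P/2$, and using (4) and Lemma 2,

$$\sqrt W\le\Big(\frac1P\sum_tV_t^2\Big)^{1/2}+\sum_h\sqrt{\frac{D_h}{4h}}\le C\sqrt{\eta L\mathcal E}\,\Big(1+\sum_h\min\Big\{1,\Big(\frac\ell{kh}\Big)^{1/4}\Big\}\Big).$$

The last bracket is at most $C\log(e+\ell/k)$, and $\ell/k=n/k^2$. For $\ell<4$, the bound $W\le C\eta L\mathcal E$ follows directly from (4). In both cases, a sufficiently small $c$ ensures $W\le\mathcal E/2$.

Since $kH_0\le\mathcal L_0/(\eta^2\ell)$, it follows that $\mathcal E\le4\mathcal L_0/(\eta^2\ell)$. By (4) and (2),

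$$\sum_tF_t\le\frac{8\mathcal L_0}\eta,\qquad\eta^2\sum_tH_t\le4\mathcal L_0,\qquad\sup_t\mathbb E\|x_t-x^\star\|^2\le9\mathcal L_0.\tag{7}$$

Letting the truncation point tend to infinity gives (7) for the original run, and proves the first claim.

Now assume strong convexity. Call a time $u$ *early* if $u\bmod\ell\le\ell/2$. The bounds (7) apply to the run started at any early time. Since $\mathbb E\|x_t-x^\star\|^2\le2F_t/\mu$, the tail $S_u=\sum_{t\ge u}\mathcal L_t$ satisfies $S_u\le T\mathcal L_u$ at early times. There $S_{u+1}\le(1-1/T)S_u$. At least half of the times before $t$ are early, so $S_t\le Te^{-t/(2T)}\mathcal L_0$.

For $t\ge T$, the interval $[t-T,t]$ contains at least $T/4$ early times. One of them has $\mathcal L_u\le4S_{t-T}/T$. The last bound in (7), started at $u$, gives

$$\mathbb E\|x_t-x^\star\|^2\le36\,e^{-(t-T)/(2T)}\mathcal L_0\le60\,e^{-t/(2T)}\mathcal L_0 .$$

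For $t<T$, the claim follows directly from (7). ∎

## C Proofs for Small Memory

By rescaling the functions we assume $\eta=1$. We may also assume $L\le1$. In this appendix $n$ is large in terms of $L$. Constants in $O(\cdot)$ may depend on $L$, and $\tilde O(\cdot)$ also hides powers of $\log n$. Dots denote derivatives of functions of one variable.

It suffices to work in a Hilbert space. Only finitely many runs are possible up to the final time. Restricting the functions to the span of all iterates and component gradients in these runs leaves the runs unchanged. The minimizer will be the origin.

### C.1 Parameters and Schedule

Let $c_0=4^{-12}$, let $\sigma>0$ be a sufficiently small absolute constant, and put

$$J_0=48/L,\qquad J=1000J_0/(\sigma c_0),\qquad\beta=\sigma/J.$$

Constants written as $C$ do not depend on $\sigma$. The scales are

$$\Gamma=n^{1/200},\quad w=\frac\ell\Gamma,\quad w_2=\frac\ell{\Gamma^2},\quad s=\frac\ell{\Gamma^3},\quad N=\frac1\lambda=\lceil n^{0.4}\rceil,\quad N_1=\lceil N\log^2n\rceil,$$

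$$\varepsilon=\Gamma^{-4},\qquad\delta=\Gamma^{-1/4},\qquad Y=\sqrt{\delta s},\qquad\gamma=\sqrt{Lw/8},\qquad\varsigma=\sqrt{\Gamma s}/\ell .$$

Note that $k\le\Gamma^{1/10}$ and $s\ge n^{0.984}$.

**Schedule.** For $g=0,\dots,n$, *generation* $g$ consists of the loops $4kg\le m<4k(g+1)$. There is one block of variables per generation. In its own generation, a block is in mode *feed*, *load*, *clear* or *rest* according as $m\equiv0,1,2,3\pmod4$. In all other loops it rests. The first three modes are called *active*.

The snapshots taken at the ends of the load loops of block $g$ are the *peaks of $g$*. For $g=-1,-2$, the only peak is the initial snapshot. An index has *type $g$* when its snapshot is a peak of $g$. Let $\rho_m^g$ be the probability of this in loop $m$.

After generation $g$, we have $\rho^g_{m+1}=(1-1/k)\rho^g_m$. In generations $g+1$ and $g+2$, we have $\rho^g_m\ge(1-1/k)^{12k}\ge c_0$. When block $g$ is fixed, we write $\rho=\rho_m^{g-2}$.

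**Profile.** Let $T_a\phi=\phi(\cdot+a)$, and define

$$\psi(\tau)=\min\{J,\ \beta\log_+(s/|\tau|)\},\qquad\xi=\psi/\sqrt w,\qquad u(\tau)=(T_\tau\psi)|_{\mathbb R_+}.$$

Then $\|\psi\|_2^2=\Theta(s)$ and $\|\dot\psi\|_2^2=O(1/s)$. The supremum and total variation of $\dot\psi$ are $O(1/s)$, so

$$\|T_a\psi-\psi-a\dot\psi\|_2=O(1/s)\qquad(0\le a\le1).\tag{8}$$

Let $|\partial|$ be the Fourier multiplier by the absolute value of the frequency. The quantity $\||\partial|^{1/2}\psi\|_2^2$ is the least Dirichlet energy of an extension of $\psi$ to the upper half-plane. The radial extension shows

$$\||\partial|^{1/2}\psi\|_2^2\le\pi\beta J=\pi\sigma.\tag{9}$$

**Auxiliary functions.** Let $\omega(r)=\frac14re^{-|r|}$. The *switch* $S$ vanishes on $(-\infty,J_0/3]$. Its derivative rises linearly from $0$ to $1$ on $[J_0/3,2J_0/3]$ and equals $1$ afterwards. Finally, fix smooth functions $\varphi_1,\varphi_2$ supported in $[\frac14,\frac34]$ with $\int\dot\varphi_1\varphi_2=1$.

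### C.2 States of One Block

Fix a block $g$ and let $\mathcal H=L^2(\mathbb R)^n$. We call the $n$ entries of any array its *rows*. The block variable $x$ consists of:

- the fast variables $x_{\rm f}=(z,z^\circ,Z)\in\mathbb R^n\times\mathbb R^n\times\mathcal H^n$;
- the clocks $U=(U^1,U^2)\in\mathcal H^2$;
- the delay line $y\in L^2(\mathbb R_+)$ and the switch variable $b\in\mathbb R$;
- the loop variable $p\in\mathcal P^n$, where the Hilbert space $\mathcal P$ comes from Lemma 3.

A *state* $X=(m,t,x)$ also specifies a loop $m$ and a local time $0\le t<\ell$. These determine a matrix $M$ acting on $(U^1,U^2)$, a position $\tau$ and a weight $\chi$:

| mode | $M$ | $\tau$ | $\chi$ |
|---|---|---|---|
| feed | $\frac1w\begin{pmatrix}2&-1\\-1&2\end{pmatrix}$ | $\infty$ | $0$ |
| load | $\mathrm{diag}(1/\ell,\,1/w_2)$ | $\rho(t-\ell)$ | $\min\{1,(4t/\ell-1)_+\}$ |
| clear | $I/w_2$ | $\rho t$ | $1$ |
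| rest | $I/w_2$ | $\infty$ | $0$ |

The *height* is $h=\psi(\tau)$. We set $\psi(\infty)=0$ and $u(\infty)=0$. Note that $h\ne0$ implies $\chi=1$. In every state we require

$$y=\sqrt\sigma\,\chi\,u(\tau),\qquad b=YJ_0h/J.\tag{10}$$

We say that $U$ has *mass* at most $r$ if, for each $j$, the rows $U_j^1,U_j^2$ are finite linear combinations of translates of $\psi$ whose absolute coefficients sum to $r_j$, with $\sum_jr_j^2\le r^2$. Every state is required to have mass at most $3$. The norm bounds on $\psi$, including (8) and (9), then pass to $U$ with a factor $3$ in the norm.

For a second state $X'$ we use primes, and $\Delta$ denotes the primed quantity minus the unprimed one. For pairs $a=(A,B)$ write $[a,a']=\langle A,B'\rangle-\langle A',B\rangle$. With $u=u(\tau)$ and $u'=u(\tau')$, define

$$E=\langle\dot u,u'-u\rangle-\tfrac12(h-h')_+^2,\qquad\Omega=\omega(h'-h)-\omega(h')+\omega(h).$$

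**Lemma 3.** *There is a Hilbert space $\mathcal P$, and for each active state a pair $a\in\mathcal P^2$ depending only on $(m,t,U)$, such that $\|a\|^2\le40\sigma$ and*

$$[a,a']=\langle\partial U,U'\rangle+\sigma\chi\chi'E+\frac{\sigma c_0}{\sqrt{\rho\rho'}}\,\Omega .$$

*Within one loop, $\|\Delta a\|^2=O(|\Delta t|/s+\|\Delta U\|/\sqrt s)$.*

*Proof.* We take the direct sum of three pairs.

For the first term use $A=2^{-1/2}\partial|\partial|^{-1/2}U$ and $B=2^{-1/2}|\partial|^{1/2}U$. By (9), the squared norm of this pair is at most $9\pi\sigma$. The continuity bound follows from $\||\partial|^{1/2}\Delta U\|^2\le\|\Delta U\|\,\|\partial\Delta U\|$.

For the second term, the identity $\int_0^\infty(\dot u-\dot u')(u-u')_+=-\frac12(h-h')_+^2$ gives

$$E=\int_0^\infty\dot u\,(u'-u)_+-\int_0^\infty\dot u'\,(u-u')_+ .$$

Also $(u'-u)_+=\int_0^J1[u<r]\,1[u'>r]\,dr$. With $s_r=se^{-r/\beta}$, it follows that $E$ is represented in $L^2([0,J]\times\mathbb R_+)$ by

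$$A=\sqrt{s_r/\beta}\;\dot u\,1[u<r],\qquad B=\sqrt{\beta/s_r}\;1[u>r].$$

Since $\int\dot\psi^2\,1[\psi<r]\le2\beta^2/s_r$ and $\int1[\psi>r]=2s_r$, each has squared norm at most $2\sigma$. For fixed $r$, both have supremum and total variation $O(s^{-1/2})$, which gives the continuity bound. We multiply this pair by $\sqrt\sigma\chi$.

For the third term, Fourier inversion gives $\omega(h)=\int_0^\infty\sin(rh)\frac{r\,dr}{\pi(1+r^2)^2}$. The measure here has mass $\frac1{2\pi}$ and a finite first moment. In its $L^2$ space, $A=\cos(rh)-1$ and $B=\sin(rh)$ represent $\Omega$. This pair has squared norm at most $1$ and squared increments $O(|\Delta h|)=O(|\Delta t|/s)$. We multiply it by $\sqrt{\sigma c_0/\rho}$. ∎

For resting states put $a=0$. Define the *record* of $x$ as

$$\mathcal R(x)=k\Big(U^2-\frac{w\lambda}\gamma\sum_iZ_i\Big)\in\mathcal H .$$

A state is **admissible** if it satisfies the following conditions.

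**(A1)** $Z$ has at most $N_1$ nonzero rows, and $\lambda\|x_{\rm f}\|^2\le3\log^2n$.

**(A2)** If the state is active, then $z\ge0$, $\;|\lambda\|z\|^2-\rho/2|\le\varepsilon$, and $\lambda\|z^\circ\|^2\ge c_0/4$. The $j$th largest entry of $z$ satisfies $|\min\{1,z_{(j)}^\rho\}-e^{-\lambda j}|\le\varepsilon$ for $j\le2N$. Moreover,

$$p_i=P(z_i^\rho),\qquad P=\varphi_1\hat A+\varphi_2\hat B,\tag{11}$$

for a specified pair $\hat a=(\hat A,\hat B)$ with $\|\hat a-a\|\le\varepsilon$.

**(A3)** In a load loop, all but at most $c_0w/4$ rows are empty or regular. Row $j$ is *empty* if $\|U_j^1\|\le\delta\|\xi\|$. It is *regular* if, for some translate $\xi_j$ of $\xi$ and numbers $q_j,r_j\ge0$,

$$\|U_j^1-q_jT_{\rho t}\xi_j\|\le\delta\|\xi\|,\qquad\|\mathcal R_j-r_j\xi_j\|\le\delta\|\xi\| .$$

At least $c_0w/2$ rows are regular with $q_j,r_j\ge1/50$.

**(A4)** If the state rests, then $p=0$ and $U$ has mass at most $2\Gamma^{-1/2}$. In addition, either $z^\circ=0$, or the loop comes after generation $g-2$ and $|\lambda\|z\|^2-\rho/2|\le\varepsilon$.

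We assign to each state an energy $\mathcal F$ and a velocity $v$:

$$\mathcal F=\tfrac\lambda2\|x_{\rm f}\|^2+\tfrac12\langle MU,U\rangle+\sigma c_0\big(\tfrac h4-\omega(h)\big),$$

$$v_{\rm f}=-\lambda x_{\rm f},\qquad v_U=-MU+\rho\,\partial U,\qquad(v_p)_i=-\lambda\rho z_i^\rho\dot P(z_i^\rho).$$

At rest, the term $\rho\,\partial U$ is omitted and $v_p=0$. The components $v_y,v_b$ are the right derivatives of (10) in $t$.

### C.3 Realizing the Velocities by a Convex Function

The next lemma produces the rotational force.

**Lemma 4.** *Any two admissible states satisfy*

$$\langle v_p,\Delta p\rangle\ge-\rho[a,a']-\tfrac\lambda8\|\Delta z\|^2-O(\varepsilon).$$

*Proof.* This is trivial if $X$ rests. Otherwise, (A2) and a Riemann sum at the points $e^{-\lambda j}$ give

$$\langle v_p,p\rangle=-\rho\int_0^1\langle\dot P,P\rangle+O(\varepsilon)=O(\varepsilon).$$

Entries of rank above $2N$ do not contribute, because $e^{-2}<1/4$. This settles the case that $X'$ rests.

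If both states are active, put

$$\phi(r,r')=\tfrac18(r-r')^2-\rho r^\rho\big\langle\dot P(r^\rho),P'(r'^{\rho'})\big\rangle .$$

Since $\rho,\rho'\in[c_0,1]$, we have $\partial_1\partial_2\phi\le-\frac14+C\sigma\le0$. Sort $z$ and $z'$, drop the nonnegative squares, and use (A2) again:

$$\tfrac\lambda8\|\Delta z\|^2+\langle v_p,p'\rangle=\lambda\sum_i\phi(z_i,z_i')\ge-\rho\int_0^1\langle\dot P,P'\rangle-O(\varepsilon).$$

The integral equals $[\hat a,\hat a']=[a,a']+O(\varepsilon)$. ∎

The clocks and the record together determine the time.

**Lemma 5.** *For admissible states in the same load loop, $\mathcal D:=\|\psi-T_{\Delta\tau}\psi\|^2$ satisfies*

$$\mathcal D\le C\big(\|\Delta U^1\|^2+\|\Delta\mathcal R\|^2\big)+O(\delta^2s).$$

*Proof.* By (A3), there are $\lceil c_0w/4\rceil$ rows that are regular in $X$ with $q_j,r_j\ge1/50$, and are empty or regular in $X'$.

Vectors $\phi,\phi'$ of equal norm satisfy $q\|\phi-\phi'\|\le2\|q\phi-q'\phi'\|$ for $q,q'\ge0$. If row $j$ is regular in $X'$, it follows that

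$$\sqrt{\mathcal D/w}\le\|T_{\rho t}\xi_j-T_{\rho t'}\xi_j'\|+\|\xi'_j-\xi_j\|\le100\big(\|\Delta U_j^1\|+\|\Delta\mathcal R_j\|+4\delta\|\xi\|\big).$$

If it is empty in $X'$, the same final bound follows from $\sqrt{\mathcal D/w}\le2\|\xi\|$ and $\|\Delta U^1_j\|\ge(\frac1{50}-2\delta)\|\xi\|$. Square and sum over the chosen rows. ∎

Part of the energy will be supplied by explicit terms of the $f_i$. This part is

$$Q(x)=\tfrac\lambda4\|x_{\rm f}\|^2+\tfrac1{2w}\|U^2\|^2+20\,S(b/Y).$$

Let $\pi_X=-v-\nabla Q(x)$. Put $\varsigma_X=\varsigma$ at rest and $\varsigma_X=0$ otherwise, and

$$\varepsilon_X=\varepsilon+\frac{\delta^2s}\ell\,1[\text{load}]+\delta^2\,1[|\tau|\le s].$$

**Lemma 6.** *There is a convex, $\frac L4$-smooth, $\tilde O(N^{-1/2})$-Lipschitz function $G\ge0$ with $G(0)=0$ such that, for every admissible $X$ and every vector $d$,*

$$\langle\nabla G(x+d)-\pi_X,\,d\rangle\ge\varsigma_X\|d\|-O(\varepsilon_X).\tag{12}$$

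*Proof.* We first show that any two admissible states satisfy

$$\mathcal K:=\mathcal F'-\mathcal F+\langle v,\Delta x\rangle-\big(Q(x')-Q(x)-\langle\nabla Q(x),\Delta x\rangle\big)\ge\varsigma_X\|\Delta x\|-O(\varepsilon_X).\tag{13}$$

*Fast variables and damping.* The fast variables contribute $\frac\lambda4\|\Delta x_{\rm f}\|^2$ to $\mathcal K$. Let $\mathcal K_U$ collect the terms involving $M$, $M'$ and the $U^2$-part of $Q$. Always $|\mathcal K_U|=O(s/w_2)=O(1/\Gamma)$. If $M=M'$, then

$$\mathcal K_U=\tfrac12\langle M\Delta U,\Delta U\rangle-\tfrac1{2w}\|\Delta U^2\|^2\ge0 .$$

*Rotation and delay line.* If $X$ is active, the rest of $v_U$ contributes $\rho\langle\partial U,U'\rangle$. We have $\langle\dot u,u\rangle=-h^2/2$, and $hh'\neq0$ implies $\chi\chi'=1$. Hence

$$\langle v_y,\Delta y\rangle=\sigma\rho\big(\chi\chi'E+\tfrac12(h-h')_+^2\big)+\mathcal K_\chi,\qquad\mathcal K_\chi:=\sigma\dot\chi\,\langle u,\chi'u'-\chi u\rangle .$$

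By Lemmas 3 and 4, the contribution of $p$ cancels the term with $E$. It also cancels the rotation term, unless $X$ is active and $X'$ rests. Call the remaining rotation term $\mathcal K_0$. By (A4), $\mathcal K_0=O(\Gamma^{-1/2})$.

*Heights.* Let $\mathsf m=\min\{(\Delta h)^2,|\Delta h|\}$, so that $\mathsf m\ge(\Delta h)^2/J$. The height terms from $\mathcal F$, $y$ and $p$ sum to at least

$$\sigma c_0\Big(\tfrac14\Delta h\,(1-e^{-|\Delta h|})+\tfrac12(h-h')_+^2\Big)-\sigma c_0\big(\sqrt{\rho/\rho'}-1\big)\Omega .$$

The last term is present only if both states are active; otherwise $\Omega=0$. The first bracket is at least $\mathsf m/8$. We charge three terms against it:

- Since $|\Omega|\le\min\{1,|\Delta h|\}$, the last term above costs at most $\frac{\sigma c_0}{32}\mathsf m+C\sigma(\Delta\rho)^2$.
- We have $|v_b\,\Delta b|=O(\delta)\,|\Delta h|\,1[|\tau|\le s]\le\frac{\sigma c_0}{32}\mathsf m+O(\varepsilon_X)$.
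- The switch in $Q$ costs at most $30J_0(\Delta h)^2/J^2\le\frac{\sigma c_0}{32}\mathsf m$.

Altogether,

$$\mathcal K\ge\tfrac\lambda8\|\Delta x_{\rm f}\|^2+\mathcal K_U+\mathcal K_\chi+\mathcal K_0-C\sigma(\Delta\rho)^2\,1[\text{both active}]-O(\varepsilon_X).\tag{14}$$

*Case 1: both states rest.* Here $y,b,p$ vanish and $\mathcal K_\chi=\mathcal K_0=0$. The first two terms of (14) are at least $\|\Delta x\|^2/(4w_2)\ge\varsigma\|\Delta x\|-\varsigma^2w_2$, and $\varsigma^2w_2=\varepsilon$.

*Case 2: the loops differ and at least one state is active.* If one state has $z^\circ=0$, then $\lambda\|\Delta z^\circ\|^2\ge c_0/4$. Otherwise both loops come after generation $g-2$, so $|\Delta\rho|\ge c_0/k$. Comparing the norms of $z$ and $z'$ then gives $\lambda\|\Delta z\|^2\ge(\Delta\rho)^2/64$.

For small $\sigma$, the first term of (14) therefore absorbs the term with $(\Delta\rho)^2$ and leaves at least $1/(Ck^2)$. This dominates $\mathcal K_U$, $\mathcal K_\chi$, $\mathcal K_0$ and $\varsigma\|\Delta x\|$, which are all $O(\Gamma^{-1/2})$.

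*Case 3: both states are in the same active loop.* Here $\Delta\rho=\mathcal K_0=0$ and $\mathcal K_U\ge0$. The term $\mathcal K_\chi$ vanishes unless this is a load loop and $\dot\chi=4/\ell$. In that case $\tau<-s$, so $\langle u,u'\rangle=\|\psi\|^2-\mathcal D/2$ and

$$\mathcal K_\chi=\frac{4\sigma}\ell\Big(\Delta\chi\,\|\psi\|^2-\frac{\chi'}2\mathcal D\Big)\ge-\frac{6\sigma}\ell\mathcal D-O(s^2/\ell^2).$$

For the inequality, note that $\mathcal D=2\|\psi\|^2$ if $|\Delta\tau|\ge2s$, and $|\Delta\chi|=O(s/\ell)$ otherwise. For small $\sigma$, Lemma 5 gives

$$\mathcal K_\chi\ge-\frac1{2\ell}\big(\|\Delta U^1\|^2+\|\Delta\mathcal R\|^2\big)-O(\varepsilon_X).$$

Since $\Delta Z$ has at most $2N_1$ nonzero rows,

$$\frac1\ell\|\Delta\mathcal R\|^2\le\frac{2k^2}\ell\|\Delta U^2\|^2+\tilde O(k^2/\Gamma)\,\lambda\|\Delta Z\|^2 .$$

The first two terms of (14) absorb these losses. This proves (13).

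Now define $\hat G$ as the supremum of zero and all the functions

$$x''\mapsto\mathcal F-Q(x)+\langle\pi_X,x''-x\rangle+\varsigma_X\|x''-x\|-C_L\varepsilon_X,$$

where $X$ is admissible and $C_L$ is the constant implied in (13). By (A1) and (A2), $\hat G$ is $\tilde O(N^{-1/2})$-Lipschitz.

By (13), each of these functions is at most $\mathcal F'-Q(x')$ at every admissible $X'$. The origin is an admissible resting state with $\mathcal F=Q=0$ and $\pi_X=0$. Taking it as $X'$ shows $\hat G(0)=0$. Taking it as $X$ shows $\mathcal F'-Q(x')\ge-O(\varepsilon)$. Thus $\hat G(x')\le\mathcal F'-Q(x')+O(\varepsilon)$.

Let $G$ be the Moreau envelope of $\hat G$ with $L'=L/4$. It differs from $\hat G$ by $\tilde O(1/N)\le\varepsilon$. Then (12) follows from $\langle\nabla G(x+d),d\rangle\ge G(x+d)-G(x)$. ∎

### C.4 The Finite Sum

Let $G^g$ be the function of Lemma 6 for block $g$. Let $\mathrm{hub}$ be the Huber function on $\mathcal H$ that equals $\frac12\|\cdot\|^2$ on the ball of radius $\sqrt w$ and has gradient of norm $\sqrt w$ outside it. For a block variable $x$, put

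$$Q_i(x)=\tfrac\lambda4\|x_{\rm f}\|^2+\tfrac1w\mathrm{hub}(U^2-\gamma Z_i),\qquad\zeta_i(x)=z_i+\langle\xi,U_i^2\rangle,\qquad\zeta_i^\circ(x)=z_i^\circ .$$

The optimization variable is $\mathbf x=(b_*,\,x^0,\,2x^1,\dots,2^nx^n)$, where the scalar $b_*$ starts the process. The *levels* are $\vartheta^g=b^g/Y$ for $g\ge0$, and $\vartheta^{-1}=\vartheta^{-2}=b_*/\sqrt N$. With $\mu=n^{-2}$, define

$$\begin{aligned}f_i(\mathbf x)={}&\tfrac\mu2\|\mathbf x\|^2+\tfrac\lambda4b_*^2+\sum_{g=0}^n4^g\big(G^g(x^g)+Q_i(x^g)\big)\\&+\sum_{g=-2}^n4^g\Big(4S\big(\vartheta^g+\zeta_i^\circ(x^{g+1})\big)+16S\big(\vartheta^g+\zeta_i(x^{g+2})\big)\Big).\end{aligned}$$

Variables of nonexistent blocks are read as zero.

All terms are convex and nonnegative and vanish at the origin, which is therefore the minimizer. The terms $G^g$ have joint smoothness $L/4$, and the terms $Q_i$ have joint smoothness $L/8+o(1)$. The switches act on disjoint coordinates, apart from $b^g$ and $b_*$, whose coefficients are $o(1)$. Their joint smoothness is thus $(1+o(1))\,3/J_0\le L/4$. So each $f_i$ is $L$-smooth and $\mu$-strongly convex.

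We start from $b_*=J_0\sqrt N$, with all blocks zero. Then $0<f(\mathbf x_0)=O(1)$. In the coordinates $x^g$, the algorithm takes unit steps with the gradients of $4^{-g}f_i$.

### C.5 Tracking

For each block $g$ we define a reference trajectory $\bar x_t$ that starts at zero and uses the samples of the algorithm. Let $\mathbf 1^g\in\{0,1\}^n$ be the current indicator of type $g$. Using the levels of the actual iterate, put

$$\iota_t=\mathbf 1^{g-2}_{i_t}-\dot S(\vartheta^{g-2}_t),\qquad\iota^\circ_t=\mathbf 1^{g-1}_{i_t}-\dot S(\vartheta^{g-1}_t).$$

Write $U^2(\theta_i)$ for the $U^2$-component of block $g$ in the actual snapshot $\theta_i$. The updates are

$$\bar z\gets(1-\lambda)\bar z+\iota_te_{i_t},\qquad\bar z^\circ\gets(1-\lambda)\bar z^\circ+\iota^\circ_te_{i_t},$$

$$\bar Z\gets(1-\lambda)\bar Z+\tfrac\gamma w\,e_{i_t}\otimes\big(\bar U^2-U^2(\theta_{i_t})\big),$$

$$\bar U\gets(I-M)T_\rho\bar U+\Big(0,\ \big(\iota_te_{i_t}-\tfrac1n\mathbf 1^{g-2}\big)\otimes\xi\Big).$$

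At rest, $T_\rho$ is replaced by the identity. Each summand added to a fast variable is deleted after $N_1$ steps. The variables $\bar y,\bar b$ are given by (10). At rest $\bar p=0$. In active loops $\bar p$ is given by (11), where $\hat a$ is reset to the current $a$ at the start of the loop and then every $\lceil n^{0.8}\rceil$ steps.

**Lemma 7.** *With probability at least $1-1/n$, we have $\|x_t^g-\bar x_t^g\|\le R:=\delta^{3/4}\sqrt s$ for every block, throughout generations $0,\dots,n$.*

*Proof.* Stop the process when this bound first fails, or when $|b_*|$ or some $\|x^g_{\rm f}\|$ exceeds $N^{0.6}$, or when one of the concentration estimates below fails. We apply Appendix A to the stopped process a polynomial number of times, so all these estimates hold with probability at least $1-1/n$. On this event we derive strictly better bounds than those in the stopping rule, so the process does not stop. Fix a block and let $d_t=x_t-\bar x_t$.

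*Step 1: sampling.* The concentration bounds give the following facts.

- There are always $\tilde O(k)$ distinct snapshots.
- Each refresh takes a fraction $1/k$ of the indices of each snapshot and each type, up to $\tilde O(\sqrt n)$ indices. So the fraction of type $g$ is $\rho_m^g\pm\tilde O(k/\sqrt n)$.
- In any $r\le\ell$ consecutive steps, at most $\tilde O(1+r^2/n)$ have a repeated index.

By the binomial tail bound, also no index is sampled more than $\log^2n$ times in $\ell$ consecutive steps.

*Step 2: fast variables and switches.* The gradient estimator is unbiased. Hence the actual $x_{\rm f}$ evolves by the factor $1-\lambda/2-\mu$, a drift of norm $\tilde O(N^{-1/2})$, and martingale differences of norm $O(1)$. Therefore $\|x_{\rm f}\|=\tilde O(\sqrt N)$.

The same argument applies to $b_*$. Its extra drift is nonpositive and $O(N^{-1/2})$, and its martingale differences are $O(N^{-0.4})$. Thus $|b_*|=O(\sqrt N)$ and $\vartheta_t^{-1}\le J_0(1-\lambda/2)^t+o(1)$.

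Since $R/Y=o(1)$, all other levels are within $o(1)$ of their reference values. Consequently $\dot S(\vartheta^g)$ equals $1$ at the peaks of $g$ and $0$ at all other snapshots. It also vanishes at all iterates outside generation $g$, except during the first $N_1$ steps when $g<0$.

*Step 3: admissibility.* We show that $\bar x_t$ is admissible except in the first $2N_1$ steps of each loop. For a load loop we assume that $\|d\|^2=O(s/\Gamma)$ at its start. Step 5 verifies this before the loop begins.

Condition (A1) follows from the bound on multiplicities. By the bound on repetitions, for $r\in\{w,w_2\}$ and with $\mathbf 1$ the all-ones vector,

$$\Big\|\sum_{j\ge0}(1-1/r)^j\big(e_{i_{t-j}}+\tfrac1n\mathbf 1\big)\Big\|^2\le r.$$

The matrix $I-M$ has nonnegative entries and column sums at most $1-1/w$. The only exception is $\bar U^1$ in a load loop, which receives no input and does not grow. So $\bar U$ has mass at most $3$. A rest loop follows a loop with $M=I/w_2$, or the start, so there the mass is at most $2\Gamma^{-1/2}$.

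The update also gives $\|\bar U_t-\bar U_{t'}\|=\tilde O(\sqrt{|t-t'|})$ for $|t-t'|\le s$. By Lemma 3, $\|\hat a-a\|^2=\tilde O(n^{0.4}/\sqrt s)\le\varepsilon^2$.

After generation $g-2$, and given the table, the last $N_1$ amplitudes $\iota$ are independent Bernoulli variables with mean $\rho\pm\tilde O(k/\sqrt n)$. So $\lambda\|\bar z\|^2=\rho/2\pm\tilde O(N^{-1/2})$. In an active loop, for $j\le3N$, the $j$th most recent nonzero amplitude has age $j/\rho\pm\tilde O(\sqrt N)$. Repetitions change ranks by only $\tilde O(1)$. The same norm estimate applies to $\bar z^\circ$ after generation $g-1$, with $\rho_m^{g-1}$ in place of $\rho$. Before that generation, $\bar z^\circ=0$. This proves (A2) and (A4).

For (A3), call the last $\lceil w\log^2n\rceil$ steps of the feed loop the *window*. At the start of the load loop write $\bar U=U_\sharp+U_\flat$, where $U_\sharp$ comes from the inputs $\iota_te_{i_t}\otimes\xi$ in the window. Then $\|U_\flat\|^2=O(sw/n)=O(s/\Gamma)$. During the load loop, $\bar U^1$ is only translated by $\rho t$ and multiplied by $(1-1/\ell)^t$.

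Let $\Theta$ and $\Theta^+$ be the average of $U^2(\theta_i)$ over $i$ in the feed loop and the load loop, respectively. Concentration of the weighted sum defining $\bar Z$ gives

$$\mathcal R(\bar x)=k\Theta^++\tilde O\big(k\sqrt N+k\sqrt{s/N}\big).$$

By Step 1 and the assumption on $d$, it follows that

$$\mathcal R(\bar x)=U_\sharp^2+(k-1)\Theta+\Xi,\qquad\|\Xi\|^2=O(s/\Gamma).$$

Discard three kinds of rows:

- Rows sampled more than once in the window. There are $\tilde O(w/\Gamma)$ of them.
- Rows in which $U_\flat$ or $\Xi$ has norm above $\delta\|\xi\|/2$. There are $O(w/(\Gamma\delta^2))$ of them.
- Rows sampled in the window in which $k\Theta$ has norm above $\delta\|\xi\|/2$. Since $\|\Theta\|^2=O(s)$, only $O(k^2w/\delta^2)$ rows have this property, and they are determined before the window. So $\tilde O(wk\Gamma^{-1/2})$ of them are sampled.

In total $o(w)$ rows are discarded. A remaining row is empty if it was not sampled in the window, and regular otherwise.

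An input of amplitude $1$ and age $j$ has coefficients $\frac12\big((1-\frac1w)^j\mp(1-\frac3w)^j\big)$ in $U^1_\sharp$ and $U^2_\sharp$. For $w\le j\le2w$, both exceed $1/50$ even after multiplication by $(1-1/\ell)^\ell$. There are at least $(c_0-o(1))w$ such inputs. This proves (A3).

*Step 4: the error recursion.* Let $\tilde Q_i=Q_i+20S(b/Y)$, and let $\pi_t$ be the vector $\pi_X$ of the reference state. If $\bar Z_i=0$, then $\nabla\tilde Q_i(\bar x)$ equals $\nabla Q(\bar x)$ minus the vector $\frac\gamma we_i\otimes\bar U^2$ in the $Z$-coordinates. Comparing the actual and reference updates therefore gives

$$d_{t+1}=d_t-\big(\nabla G(x_t)-\pi_t\big)-\big(\nabla\tilde Q_{i_t}(x_t)-\nabla\tilde Q_{i_t}(\bar x_t)\big)+c_t+\nu_t.\tag{15}$$

Here $c_t$ is the contribution of $-\bar\alpha$ to the fast coordinates from the switch and Huber terms. Each index acts on its own row, so $\|c_t\|^2=O(1/n)$.

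The vector $\nu_t$ collects all remaining differences. Let $R_0=\sqrt s/\Gamma\ge n^{0.48}$. We claim that, over one loop,

$$\|\nu_t\|\le R_0,\qquad\sum_t\|\mathbb E_t\nu_t\|=\tilde O(R_0),\qquad\sum_t\mathbb E_t\|\nu_t\|^2=\tilde O(R_0^2),\tag{16}$$

where $\mathbb E_t$ conditions on the past. By Steps 2 and 3, at every actual iterate and in every block,

$$\sum_i\big(\zeta_i^2+(\zeta_i^\circ)^2+\|Z_i\|^2\big)=O(s^2/w)=O(R_0^2).\tag{17}$$

The parts of $\nu_t$ are as follows.

(a) *Small stored gradients minus their average.* These are the gradients of $G$ and of the two explicit quadratics, the $U^2$-gradient of the Huber term, and the $b$-gradient of the switches. This part has conditional mean zero and norm $\tilde O(N^{-1/2})$.

(b) *Errors in the inputs.* The reference ignores $\zeta_i$ and $\zeta_i^\circ$ in the current and stored switches, and $Z_i$ in the stored Huber term. For index $i$, the resulting error lies in row $i$ and has norm $O(1)$. By (17), applied to the iterate and the $\tilde O(k)$ snapshots, the squared norms sum to $\tilde O(kR_0^2)$. The conditional second moment is thus $\tilde O(R_0^2/\ell)$. The conditional mean, and the corresponding error in $\bar\alpha$, have norm $\tilde O(R_0/\ell)$.

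(c) *The action of later blocks on $b$.* Let $\zeta$ denote $\zeta^\circ_{i_t}(x^{g+1})$ or $\zeta_{i_t}(x^{g+2})$. The error is $O(\min\{1,|\zeta|\}/Y)$. Outside the $O(s)$ steps with $|\tau|\le s$, it vanishes unless $|\zeta|>1$. By (17), $\mathbb E_t\zeta^2=O(\Gamma^{-5})$. The expected norms therefore sum to $O((s\Gamma^{-5/2}+\ell\Gamma^{-5})/Y)=O(R_0)$.

(d) *Recently sampled rows.* If $i_t$ occurred in the last $N_1$ steps, then $\bar Z_{i_t}$ may be nonzero and $\bar p_{i_t}$ may jump. This causes an error $O(1)$, with conditional probability at most $N_1/n$. Fractional amplitudes in the first $N_1$ steps of the run also cause errors $O(1)$. Otherwise, in an active loop, the sampled entry of $\bar z$ moves from $0$ to $0$ or $1$, and its row of $\bar p$ remains zero.

(e) *Discretization.* The error in $\bar p$ is $\tilde O(\lambda^{3/2})$ per step, apart from $O(n^{0.2})$ resets and loop boundaries, each costing $\tilde O(\sqrt N)$. By (8) and the bound on the variation of $\dot\psi$, the errors in $\bar U,\bar y,\bar b$ total $O(\ell/s)$. The term $\mu x_t$ and the deleted summands total $o(1)$. The sum of all these norms is $\tilde O(n^{0.4})$.

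This proves (16).

The function $\tilde Q_i$ is convex, $\frac14$-smooth, and $\frac\lambda2$-strongly convex in the fast variables. Squaring (15) and using cocoercivity gives

$$\|d_{t+1}\|^2\le\|d_t\|^2-2\langle\nabla G(x_t)-\pi_t,d_t\rangle+2\langle\nu_t,d_t\rangle+4\|\nu_t\|^2+\tilde O(1/N).$$

Here we used $2\langle c_t,d_t\rangle-\frac\lambda2\|(d_t)_{\rm f}\|^2\le2\|c_t\|^2/\lambda=O(N/n)$.

By (16) and concentration, the terms with $\nu_t$ sum to $\tilde O(R_0R)\le s/\Gamma$ over any part of a loop. In the first $2N_1$ steps, the term with $\nabla G$ totals $\tilde O(\sqrt N R)$. In all other steps (12) applies. Hence, for $t\le t'$ in one loop, including its endpoints,

$$\|d_{t'}\|^2\le\|d_t\|^2+O(s/\Gamma)+O(\delta^2s)\,1[\text{load or clear}]-2\varsigma\,1[\text{rest}]\sum_j\|d_j\|.\tag{18}$$

The sum is over $t\le j<t'$, omitting the first $2N_1$ steps of the loop.

*Step 5: closing the induction.* Suppose that $\|d_j\|^2>s/\Gamma$ throughout a rest loop. Then the last term of (18) subtracts at least $s$, which is impossible because $R^2=o(s)$. So $\|d_j\|^2\le s/\Gamma$ at some time, and by (18) the loop ends with $\|d\|^2=O(s/\Gamma)$.

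Every feed loop follows a rest loop or the start. It therefore also ends with $\|d\|^2=O(s/\Gamma)$, as Step 3 required. In the following load, clear and rest loops, (18) gives $\|d\|^2=O(\delta^2s)=o(R^2)$. The implied constants are the same in every cycle. Together with Step 2, this shows that the process does not stop. ∎

**Proof of Theorem 2.** The iterate at time $4gn+2\ell$ is a peak of block $g$. On the event of Lemma 7, its level satisfies $\vartheta^g\ge J_0-1$. By (17), the average of $\zeta_i(x^{g+2})$ over $i$ is $o(1)$. All terms of $f$ are nonnegative, so Jensen's inequality gives

$$f(\mathbf x_{4gn+2\ell})\ge16\cdot4^g\,S(J_0-2)\ge4^g .$$

The minimum of $f$ is zero, and $f(\mathbf x_0)$ is bounded by a constant depending only on $L$. Undoing the normalization $\eta=1$ proves the theorem. ∎
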